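# A Speed Limit for Change-point Detection of Moving Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider quickest detection of a low-rank covariance change in a $k$-dimensional Gaussian stream when the signal subspace keeps moving after it appears. Each signal direction may follow an arbitrary path with steps of length at most $v/k$. We prove that there is a sharp speed limit, $v_c=6\pi\rho_1^2/(5\sqrt5)$, where $\rho_1$ is the largest signal-to-noise ratio. At average run length $\gamma\ge k^2$, the minimax delay has order $k+\log\gamma$ below the limit and $k\log\gamma$ above it. Below the limit we find the exact leading constant when $\log\gamma\gg k$. This constant comes from a formula for the information carried by an individual path, which one polynomial-time procedure attains for all paths at once. We also show that the largest eigenvalue of an explicitly tapered Gram matrix reaches the speed limit.

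## 1 INTRODUCTION

Many events in a high-dimensional stream appear as a few new directions of common variation. A source reaches a sensor array, or a group of robots begins to move in concert. The spiked covariance model (Johnstone 2001) describes such an event by adding a low-rank term to the noise covariance. The task is to raise an alarm soon after this term appears.

The Subspace-CUSUM of Xie, Xie and Moustakides (2020) and its multi-rank version MRS-C (Lee et al. 2025) project each observation on a subspace estimated from a neighboring window. Their theory takes the dimension to be fixed and the post-change subspace to be at rest. Yet Lee et al. apply their method to a rotating swarm with 400 features, and they leave time-varying covariances as an open direction.

In high dimension, motion is a basic obstacle. It takes order $k$ observations to learn anything about a direction in $\mathbb R^k$, and by then the direction may be elsewhere. We determine how fast a subspace can move and still be detected quickly, and what the motion costs.

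The paper makes four contributions.

- We prove a sharp critical speed, at which the minimax expected detection delay (EDD) changes from order $k+\log\gamma$ to order $k\log\gamma$. Above it, no procedure improves by more than a constant factor on monitoring $\|x_t\|^2$.
- Below the critical speed, we compute the exact minimax constant for every fixed rank and all spike strengths.
- We construct the *Moving Subspace-CUSUM* (MS-C). For every path, it performs to first order as well as the best procedure that is told the whole path up to one rotation of $\mathbb R^k$.
- We give a simple eigenvalue chart whose delay has the optimal order at every subcritical speed.

### 1.1 Related Work

Window-limited adaptive CUSUM procedures were analyzed by Xie, Moustakides and Xie (2023). Malinas et al. (2025) and Bao et al. (2026) use random matrix theory for online detection of a change to a fixed covariance. Liang, Tartakovsky and Veeravalli (2023) treat non-stationary post-change laws, and Rovatsos, Moustakides and Veeravalli (2021) treat anomalies that move among finitely many sensors. In these settings, learning a direction does not compete with its motion.

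The closest work on motion is that of Bienstock et al. (2022). They determine, up to logarithmic factors, the minimax error of estimating a subspace under bounded drift. Their bounds identify the scale $1/k$ but give neither a threshold nor a detection delay. For a subspace at rest, the relevant threshold is the BBP transition (Baik, Ben Arous and Péché 2005; Onatski, Moreira and Hallin 2014). We know of no earlier sharp threshold or sharp delay under a speed constraint.

Several ingredients are borrowed. Our information formula is of the replica-symmetric type proved for Bayesian low-rank models by Miolane (2017) and Reeves (2020). The latter covers piecewise constant paths with Gaussian orientation, and we give a direct proof of the bound we need. Our spectral operator is of the kind obtained by linearizing message passing, as in Yang, Sen and Lu (2026), Du, Hu and Lepsveridze (2026), and Krzakala, Mergny and Piccolo (2026). Intrinsic freeness was used to locate spiked transitions by Bandeira et al. (2024).

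Scoring observations with an independent subspace estimate comes from Subspace-CUSUM. The lower bounds use the change of measure of Lai (1998) and the conditioned second moment method (Banks et al. 2018; Perry et al. 2018). The extremal spectra are relatives of those of Epanechnikov (1969), Pinsker (1980), and Cheng and Verdú (1991).

## 2 PROBLEM SETUP

The noise variance is known and normalized to one. A *path* is a sequence $V=(V_t)_{t\ge1}$ of $k\times d$ matrices. For an unknown change-point $\tau\ge0$ and an unknown path, we observe
$$
x_t=z_t\quad(t\le\tau),\qquad x_{\tau+t}=V_tg_t+z_{\tau+t}\quad(t\ge1),
$$
where all $z_t\sim N(0,I_k)$ and $g_t\sim N(0,I_d)$ are independent. The post-change covariance is $I_k+V_tV_t^\top$. We use two classes of paths.

- $\mathcal V_K$ consists of the paths with $\|V_t\|_F\le K$ and $\|V_{t+1}-V_t\|_F\le K/k$.
- Fix $\Lambda=\operatorname{diag}(\rho_1,\dots,\rho_d)$ with $\rho_1\ge\dots\ge\rho_d>0$. Then $\mathcal U_v$ consists of the paths $V_t=U_t\Lambda^{1/2}$ in which $U_t$ has orthonormal columns $u_{i,t}$ satisfying $\|u_{i,t+1}-u_{i,t}\|\le v/k$.

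We have $\mathcal U_v\subset\mathcal V_K$ for $K=\max(1,v)(\operatorname{tr}\Lambda)^{1/2}$. The case $v=0$ is the emerging subspace model of Lee et al. (2025).

Write $\mathbb P_\infty$ for the law without a change and $\mathcal F_t=\sigma(x_1,\dots,x_t)$. The average run length (ARL) of a stopping time $T$ is $\mathbb E_\infty T$. With the criterion of Lorden (1971), the minimax delay is
$$
\mathrm{EDD}^*(k,\gamma,v)=\inf_{T:\,\mathbb E_\infty T\ge\gamma}\ \sup_{V\in\mathcal U_v}\ \sup_{\tau\ge0}\ \operatorname{ess\,sup}\ \mathbb E_{\tau,V}[(T-\tau)^+\mid\mathcal F_\tau].
$$

A *frame* is a matrix with orthonormal columns. For matrices, $\|\cdot\|$ is the operator norm and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. Put
$$
\psi(x)=x-\log(1+x),\qquad\Psi(A)=\operatorname{tr}\psi(A).
$$
On positive semidefinite matrices, $\Psi$ is convex, monotone, superadditive, and 1-Lipschitz in the trace norm. It also satisfies
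$$
\Psi(N)=\max_{0\preceq q\prec I}\{\operatorname{tr}(qN)-\Psi(-q)\},\tag{1}
$$
with unique maximizer $q=N(I+N)^{-1}$.

### 2.1 Motivating Example: Milling

Suppose that groups of agents circle at different angular velocities. A mode of fluctuation that is fixed relative to the agents then appears, in laboratory coordinates, as a superposition of circular motions:
$$
u_{i,t}=\sum_{j\ge1}\sqrt{p_{ij}}\,\{e_{ij}\cos(\omega_jt/k)+e'_{ij}\sin(\omega_jt/k)\}.\tag{2}
$$
Here the vectors $e_{ij},e'_{ij}$ are orthonormal and $\sum_jp_{ij}=1$. This *milling path* lies in $\mathcal U_v$ if $\sum_jp_{ij}\omega_j^2\le v^2$ for every $i$. We will see that suitable milling paths are asymptotically the least informative paths in $\mathcal U_v$.

## 3 MOVING SUBSPACE-CUSUM

The procedure takes bounds $d$ and $K$, a window length $w=Lk$ with $L$ an integer, and an integer resolution $B$. Paths of smaller rank are included by allowing zero columns.

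### 3.1 Subspace Estimate for a Given Template

Over $O(k)$ steps, a path stays close to a subspace of bounded dimension. Thus $V_t\approx EC_t$ for a $k\times r$ frame $E$ and $r\times d$ matrices $C_t$ with $\|C_t\|_F\le K$. We call $(C_t)$ a *template*. We will enumerate templates and estimate the span of $E$.

Fix a template and a set of at most $Lk$ times, over which the following sums run. For $\eta>0$ and $M\succeq0$, define
$$
\Theta_t=C_tC_t^\top,\qquad J_t(M)=C_t(I+C_t^\top MC_t)^{-1}C_t^\top,\qquad A(M)=\frac1k\sum_t\{\Theta_t-J_t(M)\},
$$
$$
\Phi_\eta(M)=I-\{(1+\eta)I+A(M)\}^{-1},\qquad D_\eta=(1+\eta)I+\frac1k\sum_t\Theta_t.
$$
The map $\Phi_\eta$ has a unique fixed point $M_\eta$ (Lemma A.1). In place of the sample covariance, we use the symmetric operator on $\mathbb R^{k\times r}$ given by
$$
\mathcal H_\eta W=WD_\eta-\frac1k\sum_tx_tx_t^\top W\,\Theta_t(I+\Theta_t)^{-1}.\tag{3}
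$$

Now take $r=Bd$, $\eta=1/B$, $\theta=B^{-1/2}$ and $\Gamma=\frac12(M_\eta^2+\theta I)^{1/2}$. Compute the $r^2$ lowest eigenvectors of the symmetric operator
$$
\mathcal KW=\{\mathcal H_{\eta+\theta}(W\Gamma^{-1})\}\Gamma^{-1}.
$$
Each of them is a $k\times r$ matrix. The estimate $\hat U$ is a $k\times r^3$ frame whose span contains all their columns. We assume $k\ge r^3$.

### 3.2 MS-C Procedure

Consider a block $x_1,\dots,x_n$ with $n\le w$. Time $t$ belongs to *cell* $\lceil Bt/n\rceil$, and to *fold* $j\in\{1,\dots,B\}$ if $t\equiv j\pmod B$. Let $\mathcal N_p$ be a finite $1/B$-net of the Frobenius ball of radius $K$ in $\mathbb R^{p\times d}$. We use all templates that are constant on cells and take values in $\mathcal N_r$.

For each template $C$, let $\hat U_j$ be the estimate computed from folds $1,\dots,j$. It is used to score fold $j+1$, so the estimate draws on both earlier and later times. Let $\mathrm{lr}_P$ be the density of $N(0,I+PP^\top)$ relative to $N(0,I)$. The block score is
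$$
Z=\log\Bigg\{\frac12+\frac12\operatorname*{avg}_{C}\prod_{j=1}^{B-1}\prod_{\ell=1}^{B}\ \operatorname*{avg}_{P\in\mathcal N_{r^3}}\ \prod_{t\in\text{fold }(j+1)\,\cap\,\text{cell }\ell}\mathrm{lr}_P(\hat U_j^\top x_t)\Bigg\}.
$$
Starting from $S_0=0$, set
$$
S_t=\max_{1\le n\le\min(w,t)}\{S_{t-n}^++Z(x_{t-n+1},\dots,x_t)\}-\log(2w),\qquad T^{\rm ms}=\inf\{t:S_t\ge\log(2\gamma)\}.\tag{4}
$$

The false alarm guarantee is nonasymptotic. Conditioning fold by fold gives $\mathbb E_\infty e^Z=1$. Hence, by induction,
$$
\mathbb E_\infty e^{S_t}\le\frac1{2w}\sum_n(1+\mathbb E_\infty e^{S_{t-n}})\le1.
$$
It follows that $\mathbb P_\infty(T^{\rm ms}\le t)\le t/(2\gamma)$, and so $\mathbb E_\infty T^{\rm ms}\ge\gamma$.

Each update needs $O(k)$ eigendecompositions of order $O(k)$. The number of templates does not depend on $k$, but it is very large. Section 5 gives a much lighter chart.

## 4 THEORETICAL ANALYSIS

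We first determine the information in a given path and then minimize it over $\mathcal U_v$. All proofs are in Appendix A.

### 4.1 Information of a Path

Define
$$
\mathcal I_n(V)=\frac12\max_{0\preceq q_t\prec I_d}\Big\{k\,\Psi\Big(\frac1k\sum_{t\le n}V_tq_tV_t^\top\Big)-\sum_{t\le n}\Psi(-q_t)\Big\}.\tag{5}
$$
In this subsection $d,K,L$ are fixed and $k\to\infty$. All statements are uniform over $V\in\mathcal V_K$, $n\le Lk$ and $\gamma>1$.

**Lemma 4.1 (Post-change score).** *Let $\varepsilon>0$ and let $B\ge B_0(d,K,L,\varepsilon)$ be fixed. The score of the first $n$ post-change observations satisfies $Z\ge\mathcal I_n(V)-\varepsilon k$ with probability tending to one.*

**Lemma 4.2 (Randomly oriented path).** *Let $\mathrm{LR}$ be the likelihood ratio of $n$ observations from the path $\mathsf OV$, averaged over a Haar orthogonal matrix $\mathsf O$. Under each path $\mathsf OV$, the variable $\log\mathrm{LR}$ has mean at most $\mathcal I_n(V)+o(k)$ and variance $O(k)$.*

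**Theorem 4.3 (Optimality for every path).** *Let $\varepsilon>0$, and fix $B$ sufficiently large in terms of $d,K,L,\varepsilon$.*

*(i) If $\mathcal I_n(V)\ge\log\gamma+\varepsilon k$, then*
$$
\sup_\tau\operatorname{ess\,sup}\mathbb P_{\tau,V}(T^{\rm ms}>\tau+n\mid\mathcal F_\tau)=o(1).
$$

*(ii) If $\mathcal I_n(V)\le\log\gamma-\varepsilon k$, then for every $T$ with $\mathbb E_\infty T\ge\gamma$ there are $\tau$ and an orthogonal $\mathsf O$ such that*
$$
\mathbb P_{\tau,\mathsf OV}(T\le\tau+n\mid T>\tau)=o(1).
$$

The competitor in (ii) may depend on $V$, while MS-C does not. Since $\mathcal I_n(\mathsf OV)=\mathcal I_n(V)$, knowing the rank, the strengths and the shape of the motion brings no first-order gain.

**Remark 4.4 (BBP condition for a moving subspace).** We have $\psi(x)\le x^2/2$ for $x\ge0$ and $\psi(-x)\ge x^2/2$ for $0\le x<1$, and both bounds are tight at zero. The map $(q_t)\mapsto\sum_tV_tq_tV_t^\top$ is completely positive, so it attains its norm on positive semidefinite arguments. Therefore $\mathcal I_n(V)>0$ if and only if
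$$
\Big\|\frac1k\sum_{t\le n}V_tV_t^\top\otimes V_tV_t^\top\Big\|>1.
$$
For a subspace at rest this is the BBP condition $n\rho_1^2/k>1$. By Cauchy–Schwarz, the left side is at least $\|\sum_tV_tV_t^\top\|^2/(nk)$, the BBP quantity of the pooled covariance on which MRS-C is based.

### 4.2 Critical Speed and Minimax EDD

For $\rho,v>0$, define
$$
\iota(\rho,v)=\frac12\sup_{\substack{0\le q,h<1\\ \beta>0}}\Big\{\rho q(h-\beta v^2)-\psi(-q)-\int_{\mathbb R}\psi\big(-(h-\beta\omega^2)^+\big)\frac{d\omega}{2\pi}\Big\},\tag{6}
$$
and put $\iota^*=\sum_{i=1}^d\iota(\rho_i,v)$.

**Lemma 4.5 (Least informative path).** *We have $\iota(\rho,v)>0$ if and only if $v<6\pi\rho^2/(5\sqrt5)$. Moreover,*
$$
\lim_{L\to\infty}\limsup_{k\to\infty}\Big|\inf_{V\in\mathcal U_v}\frac{\mathcal I_{Lk}(V)}{Lk}-\iota^*\Big|=0,
$$
*and the infimum is approached by milling paths.*

**Theorem 4.6 (Speed limit).** *Fix $d$, $\Lambda$ and $v>0$, and let*
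$$
v_c=\frac{6\pi}{5\sqrt5}\,\rho_1^2\approx1.686\,\rho_1^2.
$$
*For all sufficiently large $k$ and all $\gamma\ge k^2$,*
$$
\mathrm{EDD}^*(k,\gamma,v)\asymp\begin{cases}k+\log\gamma,&v<v_c,\\ k\log\gamma,&v>v_c,\end{cases}
$$
*with constants depending only on $\Lambda$ and $v$. If $v<v_c$, $k\to\infty$ and $(\log\gamma)/k\to\infty$, then*
$$
\mathrm{EDD}^*(k,\gamma,v)=\frac{\log\gamma}{\sum_{i=1}^d\iota(\rho_i,v)}\,(1+o(1)).\tag{7}
$$
*For every $\varepsilon>0$, MS-C with suitable fixed $L$ and $B$ attains (7) within a factor $1+\varepsilon$.*

As $v\downarrow0$, taking $\beta=1/v$ and $h\uparrow1$ in (6) shows that $\iota^*$ tends to the oracle rate $\frac12\sum_i\psi(\rho_i)$. As $v$ increases, the spikes drop out of (7) in order of strength, spike $i$ at speed $6\pi\rho_i^2/(5\sqrt5)$. The cost of motion persists however large $\gamma$ is, because the subspace must be learned again every $O(k)$ steps.

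## 5 TAPERED LARGEST-EIGENVALUE CHART

One template suffices to reach the speed limit. The condition $v<v_c$ holds exactly when there is a number $a$ with
$$
\frac5{4\rho_1}<a<\Big(\frac{15\pi}{8\sqrt5\,v}\Big)^{1/2}.\tag{8}
$$
Fix such an $a$. For $j\in\mathbb Z$, put $\omega_j=2\pi j/L$ and $s_j=a\{1-\omega_j^2/(5v^2)\}^+$, and let $\bar s=L^{-1}\sum_js_j$. On a window of length $w=Lk$, form the $w\times w$ matrix
$$
\hat G_{tt'}=\frac{x_t^\top x_{t'}}k\cdot\frac1L\sum_{j}\frac{s_j}{1+\eta+s_j}\cos\frac{\omega_j(t-t')}k.
$$
We *flag* the window if $\lambda_{\max}(\hat G)>1+\bar s$. Without the taper, this would be the usual largest-eigenvalue chart.

**Theorem 5.1.** *Let $0<v<v_c$. There are $L,\eta,c>0$ such that, for large $k$, a pre-change window is flagged with probability at most $e^{-ck}$. A post-change window is flagged with probability $1-o(1)$, uniformly over $\mathcal U_v$.*

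*Consequently, take $Z=\log\{(1+e^{ck}\mathbf 1_{\rm flag})/2\}$ on blocks of length $w$ and $Z=0$ on shorter blocks. Then rule (4) has ARL at least $\gamma$ and worst-case EDD $O(k+\log\gamma)$.*

## 6 CONCLUSION

A moving subspace can be detected with delay of order $k+\log\gamma$ when its speed is below $6\pi\rho_1^2/(5\sqrt5)$. Above that speed, monitoring total energy is already optimal in order. We found the exact minimax constant below the limit and a procedure that is first-order optimal path by path.

The results are asymptotic in $k$, and we have not assessed finite-sample performance. The behavior at $v=v_c$ and the leading constant for $v>v_c$ remain open.

## A PROOFS

We write $X$ for the matrix whose columns are the observations under consideration, and "w.h.p." for "with probability tending to one as $k\to\infty$". The letter $c$ denotes positive constants that may change from line to line.

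Let $V\in\mathcal V_K$ and $n\le Lk$. Standard Gaussian matrix bounds give $\|X\|\le c\sqrt k$ w.h.p. and $\mathbb E\|X\|^4\le ck^2$. Writing $V_t$ as $V_1$ plus its increments and applying Minkowski's inequality gives, for arbitrary data,
$$
\Big(\sum_{t\le n}\|V_t^\top x_t\|^2\Big)^{1/2}\le K(1+n/k)\|X\|.\tag{A.1}
$$
Choose one time in each of the $B$ cells, and a $k\times Bd$ frame $E$ whose span contains the columns of $V_t$ at these times. Rounding to the net gives a template of Section 3.2 with
$$
\max_{t\le n}\|V_t-EC_t\|_F\le(KL+1)/B.\tag{A.2}
$$

### A.1 The fixed point

With $N_t=C_t^\top MC_t$ and $J_t=J_t(M)$, direct multiplication gives
$$
\Theta_t-J_t=C_tN_t(I+N_t)^{-1}C_t^\top=\Theta_tMJ_t=J_t(M+M\Theta_tM)J_t\preceq\Theta_tM\Theta_t.\tag{A.3}
$$
For $\eta\ge0$, let
$$
\mathcal I^\eta=\frac12\max_{0\preceq q_t\prec I}\Big\{k\Psi\Big(\eta I+\frac1k\sum_tC_tq_tC_t^\top\Big)-kr\psi(\eta)-\sum_t\Psi(-q_t)\Big\}.
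$$
Thus $\mathcal I^0$ is the information (5) of the path $EC_t$.

**Lemma A.1.** *Let $\eta>0$.*

*(i) $\Phi_\eta$ has a unique fixed point $M_\eta\succeq0$. It satisfies $\frac\eta{1+\eta}I\preceq M_\eta\preceq\eta I+A(M_\eta)$ and $I-M_\eta\succeq(1+\eta+LK^2)^{-1}I$.*

*(ii) If $0\preceq M\preceq I$, then $\|M-M_\eta\|\le\frac{1+\eta}\eta\|M-\Phi_\eta(M)\|$.*

*(iii) The maximizer in $\mathcal I^\eta$ is $q_t=N_t(I+N_t)^{-1}$ with $N_t=C_t^\top M_\eta C_t$. Moreover,*
$$
\mathcal I^\eta-\mathcal I^0=\frac k2\int_0^\eta\operatorname{tr}\Big(M_s-\frac s{1+s}I\Big)ds\ge0,\qquad\mathcal I^\eta\ge\frac12\sum_t\Psi(\Theta_t)-\frac{LK^2k}{2(1+\eta)}.
$$

*Proof.* A maximizer $q$ exists because $\Psi(-q_t)\to\infty$ as $\|q_t\|\to1$. Put $M=\psi'(\eta I+k^{-1}\sum_tC_tq_tC_t^\top)$. Replacing the convex first term of the objective by its tangent at $q$ gives a lower bound that is tight at $q$. So $q$ also maximizes this lower bound, and (1) yields $q_t=N_t(I+N_t)^{-1}$ with $N_t=C_t^\top MC_t$. Hence $M=\Phi_\eta(M)$. The bounds in (i) are read off from this equation.

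The maps $A$ and $\Phi_\eta$ are monotone and concave in the semidefinite order, and $\Phi_\eta(0)=c_\eta I$ with $c_\eta=\eta/(1+\eta)$. Let $M_\eta$ be any fixed point and $\delta=\|M-\Phi_\eta(M)\|$. Let $\lambda\in[0,1]$ be maximal with $M\succeq\lambda M_\eta$. Then
$$
M\succeq\Phi_\eta(\lambda M_\eta)-\delta I\succeq\lambda M_\eta+\{(1-\lambda)c_\eta-\delta\}I,
$$
so maximality forces $1-\lambda\le\delta/c_\eta$. The same argument with $M$ and $M_\eta$ exchanged proves (ii), and hence uniqueness.

The integral formula follows from the envelope theorem. The last bound follows from $\psi(\eta+x)-\psi(\eta)\ge c_\eta x$ and (1). ∎

### A.2 Random matrix estimates

In this subsection the observations are independent with $x_t\sim N(0,I+E\Theta'_tE^\top)$. Here $E$ is a $k\times r'$ frame and $0\preceq\Theta'_t\preceq K^2I$. The *matched case* is $r'=r$ and $\Theta_t'=\Theta_t$. The parameters $r,r',d,K,L,\eta$ are fixed, and all estimates are uniform in everything else.

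Put $F_t=C_t(I+C_t^\top C_t)^{-1/2}$ and $\mathcal XW=(k^{-1/2}F_t^\top W^\top x_t)_t$. Then
$$
\mathcal H_\eta W=WD_\eta-\mathcal X^\top\mathcal XW,\qquad\|\mathcal X\|\le\|X\|/\sqrt k,\qquad J_t(M)=F_t\{I-F_t^\top(I-M)F_t\}^{-1}F_t^\top.
$$

We use the spectrum inclusion theorem of Bandeira, Boedihardjo and van Handel (2023, Section 2), combined with the formula of Lehner (1999) recalled there. Let $\mathbf X=\mathbf A+\mathbf Y$ be a symmetric $p\times p$ matrix, with $\mathbf A$ deterministic and the entries of $\mathbf Y$ centered and jointly Gaussian. Let $\sigma^2=\|\mathbb E\mathbf Y^2\|$, and let $\nu^2$ be the norm of the covariance matrix of the entries. For every deterministic $\mathbf Z\succ0$ and $u\ge0$, with probability at least $1-e^{-u^2}$,
$$
\lambda_{\max}(\mathbf X)\le\lambda_{\max}(\mathbf Z^{-1}+\mathbf A+\mathbb E\,\mathbf{YZY})+c\{(\nu\sigma)^{1/2}(\log p)^{3/4}+\nu u\},\tag{A.4}
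$$
where $c$ is universal.

**Lemma A.2.** *Fix $\varepsilon,\delta>0$ and a deterministic $M$ with $0\preceq M\preceq(1-\delta)I$. For $W\in\mathbb R^{k\times r}$, write $Q=W^\top W$, $Y=E^\top W$ and*
$$
\mathcal R(M;W)=\operatorname{tr}\{(Q-Y^\top Y)(I-M)^{-1}\}+\frac1k\sum_t\operatorname{tr}\{(Q+Y^\top\Theta'_tY)J_t(M)\}.
$$
*For large $k$, with probability at least $1-e^{-ck}$, every $W$ satisfies $\|\mathcal XW\|^2\le\mathcal R(M;W)+\varepsilon\|W\|_F^2$.*

*Proof.* Define positive operators
$$
\mathbf Z_1W=(I-EE^\top)W(I-M)+\varepsilon^{-1}EE^\top W,\qquad\mathbf Z_2=\bigoplus_t\{I-F_t^\top(I-M)F_t\}^{-1},
$$
and set $\mathcal D=\mathbf Z_1^{-1}+\mathbb E\,\mathcal X^\top\mathbf Z_2\mathcal X$. Then $\langle W,\mathcal DW\rangle=\mathcal R(M;W)+\varepsilon\|Y\|_F^2$. By independence,
$$
\mathbb E\,\mathcal X\mathbf Z_1\mathcal X^\top=\bigoplus_tF_t^\top(I-M)F_t+O(1/k).
$$
Apply (A.4) to
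$$
\mathbf X=\begin{pmatrix}-\mathcal D&\mathcal X^\top\\ \mathcal X&-I\end{pmatrix},\qquad\mathbf Z=\mathbf Z_1\oplus\mathbf Z_2.
$$
The first term of (A.4) is $O(1/k)$, while $p=O(k)$, $\sigma=O(1)$ and $\nu^2=O(1/k)$. So $\lambda_{\max}(\mathbf X)\le\varepsilon$ with probability at least $1-e^{-ck}$. On this event, $\mathcal X^\top\mathcal X\preceq(1+\varepsilon)(\mathcal D+\varepsilon I)$. Since $\|\mathcal D\|$ is bounded uniformly in $\varepsilon\le1$, rescaling $\varepsilon$ completes the proof. ∎

**Lemma A.3.** *W.h.p., $\mathcal H_\eta\succeq\eta/2$ as a quadratic form on $\{W:E^\top W=0\}$. Define the symmetric operator $\hat{\mathcal L}$ by*
$$
\langle Y,\hat{\mathcal L}Y\rangle=\min\{\langle W,\mathcal H_\eta W\rangle:E^\top W=Y\}.
$$
*Then $\|\hat{\mathcal L}-\mathcal L\|=o_P(1)$, where*
$$
\mathcal LY=Y(I-M_\eta)^{-1}-\frac1k\sum_t\Theta'_tYJ_t(M_\eta).
$$

*Proof.* Split $x_t$ into the independent parts $y_t=E^\top x_t$ and $x_t^\perp\sim N(0,I_{k-r'})$. With $a_t=k^{-1/2}x_t^\perp\otimes F_t$, the compression of $\mathcal H_s$ to $\{E^\top W=0\}$ is
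$$
\mathcal H_s^\perp=I\otimes D_s-\sum_ta_ta_t^\top.
$$
Lemma A.2 with $M=0$ shows that w.h.p. $\mathcal H_s^\perp\succeq s-\eta/2$ for all $s\ge\eta$. We work on this event and use the leave-one-out method of Silverstein and Bai (1995).

Fix $s\ge\eta$. Let $\mathcal G=(\mathcal H_s^\perp)^{-1}$, and let $\mathcal G_t\preceq\mathcal G$ be the inverse with the term $a_ta_t^\top$ removed. Let $\hat R(s)$ be $1/k$ times the partial trace of $\mathcal G$ over the first factor, and put
$$
\hat R_t=k^{-1}(x_t^\perp\otimes I)^\top\mathcal G_t(x_t^\perp\otimes I).
$$
The matrix $\mathcal G_t$ is independent of $x_t^\perp$, and $\mathcal G-\mathcal G_t$ has rank at most $d$ and bounded norm. The Hanson–Wright inequality and a union bound therefore give $\max_t\|\hat R_t-\hat R\|=o_P(1)$. The Woodbury identity gives
$$
\mathcal Ga_t=\mathcal G_ta_t(I-F_t^\top\hat R_tF_t)^{-1},\qquad I+a_t^\top\mathcal Ga_t=(I-F_t^\top\hat R_tF_t)^{-1}.\tag{A.5}
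$$

Put $\hat M=I-\hat R$. On the event $\hat M\succeq0$, we have $I-F_t^\top\hat RF_t\succeq(1+K^2)^{-1}I$. Taking the partial trace of $\mathcal G\mathcal H_s^\perp=I$ then yields
$$
\hat R\Big\{D_s-\frac1k\sum_tJ_t(\hat M)\Big\}=I+o_P(1).
$$
This says that $\hat M=\Phi_s(\hat M)+o_P(1)$. By Lemma A.1, $\hat M(s)=M_s+o_P(1)$ on that event, and $M_s\succeq c_\eta I$.

The condition $\hat M(s)\succeq0$ holds at $s=\max(2,\eta)$, and $\hat M$ is $4/\eta^2$-Lipschitz in $s$. Descending along a fixed, sufficiently fine grid preserves the condition w.h.p. We conclude that $\hat M(\eta)=M_\eta+o_P(1)$.

Now take $s=\eta$. Let $\mathbf a$ be the block row $(a_t)_t$, and let $\mathbf y=(k^{-1/2}F_t^\top Y^\top y_t)_t$. Completing the square gives
$$
\langle Y,\hat{\mathcal L}Y\rangle=\operatorname{tr}(YD_\eta Y^\top)-\mathbf y^\top(I+\mathbf a^\top\mathcal G\mathbf a)\mathbf y.
$$
Conditionally on $(x_t^\perp)$, the last quadratic form has variance $O(1/k)$. By (A.5), its mean is
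$$
\frac1k\sum_t\operatorname{tr}\{Y^\top(I+\Theta_t')YJ_t(M_\eta)\}+o_P(1).
$$
Finally, the fixed point equation reads
$$
D_\eta=(I-M_\eta)^{-1}+\frac1k\sum_tJ_t(M_\eta).\tag{A.6}
$$
This proves convergence for each $Y$, which suffices because $Y$ ranges over a space of fixed dimension. ∎

**Lemma A.4.** *In the matched case there is a matrix $W$, depending only on $(X,E)$ and the template, such that w.h.p.*
$$
E^\top W=M_\eta,\qquad W^\top W\preceq M_\eta,\qquad\text{and}\qquad\|\mathcal H_\eta W-\eta E\|_F=o_P(1).
$$

*Proof.* Write $M=M_\eta$, $R=I-M$ and $J_t=J_t(M)$. Let $W$ be the minimizer in Lemma A.3 for $Y=M$. It is bounded w.h.p., and minimality gives $\mathcal H_\eta W=E\hat{\mathcal L}M$. By (A.3), $\mathcal LM=MR^{-1}-A(M)=\eta I$. This proves the first and third claims.

Let $Q=W^\top W$. By (A.6),
$$
\|\mathcal XW\|^2=\operatorname{tr}(QD_\eta)-\langle M,\hat{\mathcal L}M\rangle=\mathcal R(M;W)+o_P(1).
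$$
So Lemma A.2 is asymptotically an equality at $M$. Apply that lemma at the finitely many points $M\pm hH$, where $H$ runs through a basis of the symmetric matrices and $h>0$ is small and fixed. The function $\mathcal R(\cdot\,;W)$ has bounded second derivatives near $M$, and $h$ is arbitrary. Hence its gradient at $M$ is $o_P(1)$. Since $dJ_t=-J_t(dM)J_t$, this means
$$
Q-M^2=R\Big\{\frac1k\sum_tJ_t(Q+M\Theta_tM)J_t\Big\}R+o_P(1).
$$
On the other hand, (A.3) gives
$$
R\Big\{\frac1k\sum_tJ_t(M+M\Theta_tM)J_t\Big\}R=RA(M)R=M-M^2-\eta R^2.
$$
Consider the order-preserving linear map $\mathcal P(H)=k^{-1}\sum_tRJ_tHJ_tR$. The two displays show that $\mathcal P(M)\preceq M$ and
$$
Q-M=\mathcal P(Q-M)-\eta R^2+o_P(1).
$$
Let $\lambda$ be minimal with $Q-M\preceq\lambda M$. W.h.p. the error term is at most $\eta R^2/2$. In that case $\lambda\ge0$ would give $Q-M\preceq\lambda M-\eta R^2/2$, contradicting minimality. Thus $Q\preceq M$ w.h.p. ∎

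### A.3 Proof of Lemma 4.1

Here $c$ depends only on $d,K,L$, and not on $B$. Take $E$ and the template from (A.2), with $r,\eta,\theta$ as in Section 3.1.

*Step 1: overlap of the estimate.* Fix $j$, and let $M=M^{(j)}$ be the fixed point for folds $1,\dots,j$. Put $\Pi=\hat U_j\hat U_j^\top$. We claim that w.h.p.
$$
E^\top\Pi E\succeq M-cB^{-1/12}I.\tag{A.7}
$$
Replace $V_t$ by $EC_t$, keeping the same $g_t$ and noise, and mark the resulting objects by a tilde. W.h.p. $\|X-\tilde X\|_F\le c\sqrt k/B$, so $\|\mathcal H_\eta-\tilde{\mathcal H}_\eta\|\le c/B$.

Concavity gives $A(M/2)\succeq A(M)/2$. Therefore
$$
(1+\eta)I+A(M/2)-(I-M/2)^{-1}\succeq\tfrac12I+\tfrac12(I-M)^{-1}-(I-M/2)^{-1}\succeq M^2/4.
$$
Apply Lemma A.2 to $\tilde X$ at $M/2$. For large $B$ it follows that, w.h.p.,
$$
\langle W,\mathcal H_{\eta+\theta}W\rangle\ge\|W\Gamma\|_F^2\quad\text{whenever }E^\top W=0.
$$
This subspace has codimension $r^2$. Hence all but the lowest $r^2$ eigenvalues of $\mathcal K$ are at least one.

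Let $W$ be given by Lemma A.4 for $\tilde X$. Then $\|W\|_F^2\le\operatorname{tr}M\le d+LK^2$, and w.h.p.
$$
\|\mathcal H_{\eta+\theta}W\|_F\le\eta\sqrt r+(\theta+c/B)\|W\|_F+o_P(1)\le c\theta.
$$
Left multiplication by $I-\Pi$ annihilates the lowest $r^2$ eigenvectors of $\mathcal K$. Consequently,
$$
\|(I-\Pi)W\Gamma\|_F\le\|\mathcal K(W\Gamma)\|_F\le c\theta\|\Gamma^{-1}\|\le c\theta^{1/2}.
$$
Split the spectrum of $M$ at $\theta^{1/3}$. Use the last bound above this level and $W^\top W\preceq M$ below it. This gives $\|(I-\Pi)W\|\le c\theta^{1/6}$. Expanding $(E-W)^\top\Pi(E-W)\succeq0$ now yields
$$
E^\top\Pi E\succeq2M-W^\top W-c\theta^{1/6}I,
$$
which implies (A.7).

*Step 2: the score.* For fold $j+1$ and a given cell, keep only a net point $P$ nearest to $\hat U_j^\top EC_t$. This choice depends only on the earlier folds. Discarding the other terms of all averages costs $O_B(1)$ in $Z$.

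Given the earlier folds, $\hat U_j^\top x_t\sim N(0,I+P'P'^\top)$ with $\|P'-P\|_F\le c/B$. So $\log\mathrm{lr}_P(\hat U_j^\top x_t)$ has bounded conditional variance, and conditional mean at least $\frac12\Psi(C_t^\top E^\top\Pi EC_t)-c/B$. By (A.7) and Chebyshev's inequality, w.h.p.
$$
Z\ge\frac12\sum_{j<B}\ \sum_{t\in\text{fold }j+1}\Psi(C_t^\top M^{(j)}C_t)-ckB^{-1/12}.
$$
Within a cell, the sizes of two folds differ by at most one. Also, a single fold contributes at most $ck/B$. After enlarging $c$, we may therefore replace the double sum by $\sum_{j\le B}\sum_{t\in\text{fold }j}\Psi(C_t^\top M^{(j)}C_t)$.

*Step 3: telescoping.* Let $\mathcal I^\eta_{(j)}$ denote $\mathcal I^\eta$ for folds $1,\dots,j$, and let $q$ be its maximizer. Use the restriction of $q$ as a candidate in $\mathcal I^\eta_{(j-1)}$. Convexity of $\Psi$, Lemma A.1(iii) and (1) give
$$
\mathcal I^\eta_{(j)}-\mathcal I^\eta_{(j-1)}\le\frac12\sum_{t\in\text{fold }j}\{\operatorname{tr}(M^{(j)}C_tq_tC_t^\top)-\Psi(-q_t)\}=\frac12\sum_{t\in\text{fold }j}\Psi(C_t^\top M^{(j)}C_t).
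$$
Summing over $j$ gives $Z\ge\mathcal I^\eta_{(B)}-ckB^{-1/12}$ w.h.p. Finally, $\mathcal I^\eta_{(B)}\ge\mathcal I_n(EC)$, and $|\mathcal I_n(EC)-\mathcal I_n(V)|\le ck/B$ by (A.2). ∎

### A.4 Proofs of Lemma 4.2 and Theorem 4.3

*Proof of Lemma 4.2.* By invariance, $\log\mathrm{LR}$ has the same law under all paths $\mathsf OV$. Its mean is therefore the divergence $\mathrm{KL}$ of the mixture from $\mathbb P_\infty$. We write $\mathrm{MI}$ for mutual information.

First suppose that $V_t=EC_t$ with $r$ fixed. After the random rotation, $E$ is a uniform frame. Add the side observation $\Upsilon=\eta E+\sqrt{\eta/k}\,\mathsf N$, where $\mathsf N$ is an independent standard Gaussian matrix. The posterior density of $E$ is proportional to
$$
\exp\{\tfrac k2\|\mathcal XE\|^2+k\langle\Upsilon,E\rangle\}.
$$
Put $\Xi=\mathcal X^\top\mathcal XE+\Upsilon$ and $\hat E=\mathbb E[E\mid X,\Upsilon]$. For $\Omega=e_ae_b^\top-e_be_a^\top$, rotation invariance of the prior gives the integration by parts formula
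$$
\mathbb E[\,k\langle\Xi,\Omega E\rangle E_{bj}+(\Omega E)_{bj}\mid X,\Upsilon]=0.
$$
Summing over $b$ yields
$$
\mathbb E[\,\Xi-E\,\Xi^\top E\mid X,\Upsilon]=(1-1/k)\hat E.
$$
Since $(I+\Theta_t)F_tF_t^\top=\Theta_t$, we have $E^\top\Xi=D_\eta-I+O(k^{-1/2})$ in $L^2$. Hence $\|\mathcal H_\eta\hat E-\Upsilon\|_F=o_P(1)$.

Pair this relation with the matrix $W$ of Lemma A.4, which is independent of $\mathsf N$:
$$
\eta\langle E,\hat E\rangle=\langle\mathcal H_\eta W,\hat E\rangle+o_P(1)=\langle W,\Upsilon\rangle+o_P(1)=\eta\operatorname{tr}M_\eta+o_P(1).
$$
By boundedness, $\mathbb E\|E-\hat E\|_F^2=r-\operatorname{tr}M_\eta+o(1)$. The same calculation without the observations $X$ gives $r/(1+\eta)+o(1)$.

By the I-MMSE identity (Guo, Shamai and Verdú 2005), the $\eta$-derivatives of $\mathrm{MI}(E;X,\Upsilon)$ and $\mathrm{MI}(E;\Upsilon)$ are $k/2$ times these two errors. Integrate, using dominated convergence and $\mathrm{MI}(E;X,\Upsilon)\ge\mathrm{MI}(E;\Upsilon)$. We obtain
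$$
\mathrm{MI}(E;X)\ge\frac k2\int_0^\eta\operatorname{tr}\Big(M_s-\frac s{1+s}I\Big)ds-o(k)=\mathcal I^\eta-\mathcal I^0-o(k).
$$
Now $\mathrm{KL}=\frac12\sum_t\Psi(\Theta_t)-\mathrm{MI}(E;X)$. Since $\eta$ can be arbitrarily large, Lemma A.1(iii) gives $\mathrm{KL}\le\mathcal I^0+o(k)$.

For general $V$, let $\mathsf S$ be the signal matrix with columns $\mathsf OV_tg_t$. Let $\tilde{\mathsf S}$ be its counterpart for the approximation (A.2). Write $m(\mathsf S)$ for the mutual information between $\mathsf S$ and its observation in standard Gaussian noise. Then $\mathrm{KL}=\frac12\mathbb E\|\mathsf S\|_F^2-m(\mathsf S)$.

Split the noise into independent parts of variances $1-1/B$ and $1/B$. Observe $\mathsf S$ in the first part and $\tilde{\mathsf S}-\mathsf S$ in the second. Data processing and concavity of mutual information in the signal-to-noise ratio give
$$
m(\tilde{\mathsf S})\le\frac{m(\mathsf S)}{1-1/B}+\frac B2\,\mathbb E\|\mathsf S-\tilde{\mathsf S}\|_F^2\le m(\mathsf S)+ck/B.
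$$
The expected energies of the two signals also differ by at most $ck/B$. Thus $\mathrm{KL}\le\mathcal I_n(V)+ck/B+o(k)$ for every fixed $B$, which proves the bound on the mean.

The gradient of $\log\mathrm{LR}$ in $x_t$ is a posterior average of $\mathsf OV_t(I+V_t^\top V_t)^{-1}V_t^\top\mathsf O^\top x_t$. By (A.1), the full gradient has norm at most $c\|X\|$. The Gaussian Poincaré inequality gives the variance bound. ∎

We next recall the argument of Lai (1998). If $\mathbb E_\infty T\ge\gamma>n$, then some $\tau$ satisfies $\mathbb P_\infty(T>\tau)>0$ and $\mathbb P_\infty(T\le\tau+n\mid T>\tau)\le n/\gamma$. Otherwise we would have $\mathbb E_\infty T<n\sum_{j\ge0}(1-n/\gamma)^j=\gamma$.

Take any prior $\pi$ on paths. Let $\mathrm{LR}_n$ and $\mathrm{KL}_n$ be its mixture likelihood ratio and divergence for $n$ post-change observations. For the above $\tau$, put $p_\pi=\mathbb P_{\tau,\pi}(T\le\tau+n\mid T>\tau)$. Change of measure and data processing give, for every $y$,
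$$
p_\pi\le\frac{ne^y}\gamma+\mathbb P_\pi(\log\mathrm{LR}_n>y),\qquad p_\pi\le\frac{\mathrm{KL}_n+\log2}{\log(\gamma/n)}.\tag{A.8}
$$
The worst-case EDD over the support of $\pi$ is at least $n(1-p_\pi)$.

*Proof of Theorem 4.3.* For (i), use $S_{\tau+n}\ge Z(x_{\tau+1},\dots,x_{\tau+n})-\log(2w)$ and Lemma 4.1 with $\varepsilon/2$. For (ii), use the first bound in (A.8) with $y=\mathcal I_n(V)+\varepsilon k/2$, together with Lemma 4.2 and Chebyshev's inequality. ∎

### A.5 Proof of Lemma 4.5

In this subsection, integrals are taken with respect to $d\omega/(2\pi)$.

*The threshold.* Put $\Omega=\sqrt{h/\beta}$. The expression in braces in (6) is at most
$$
\rho qh\Big(1-\frac{v^2}{\Omega^2}\Big)-\frac{q^2}2-\frac{8\Omega}{15\pi}\cdot\frac{h^2}2,
$$
with equality up to third-order terms as $q,h\to0$ at fixed $\Omega$. So $\iota>0$ if and only if $\rho^2(1-v^2/\Omega^2)^2>8\Omega/(15\pi)$ for some $\Omega>v$. The ratio of the two sides is largest at $\Omega=\sqrt5v$. This gives the condition $v<6\pi\rho^2/(5\sqrt5)$.

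*Lower bound for all paths.* Let $n=Lk$, and take $q_t=\operatorname{diag}(q_1,\dots,q_d)$ constant in (5). By superadditivity of $\Psi$, it suffices to treat one column $u_t$, with strength $\rho$ and weight $q$.

Let $G=(u_s^\top u_t/k)_{s,t\le n}$, which has the same nonzero spectrum as $k^{-1}\sum_tu_tu_t^\top$. Let $\Delta$ be the Laplacian of the path graph on $n$ vertices. Then $\operatorname{tr}G=L$, and the speed constraint gives $k^2\operatorname{tr}(\Delta G)\le Lv^2$. Apply (1) with the matrix $H=(hI-\beta k^2\Delta)^+$:
$$
\Psi(\rho qG)\ge\rho q\operatorname{tr}(HG)-\Psi(-H)\ge L\rho q(h-\beta v^2)-\Psi(-H).
$$
The eigenvalues of $k^2\Delta$ are $4k^2\sin^2\{\pi j/(2n)\}$ for $0\le j<n$. Hence $L^{-1}\Psi(-H)$ tends to the integral in (6) as $k\to\infty$ and then $L\to\infty$. Optimizing over $q,h,\beta$ gives the lower bound $\iota^*$.

*A least favorable spectrum.* We find an even, continuous, compactly supported $f\ge0$ with
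$$
\int f=1,\qquad\int\omega^2f=v^2,\qquad\max_{0\le p<1}\Big\{\int\psi(\rho pf)-\psi(-p)\Big\}=2\iota(\rho,v).\tag{A.9}
$$
If $\iota=0$, take the Epanechnikov density
$$
f_v(\omega)=\frac{3\pi}{2\sqrt5\,v}\Big(1-\frac{\omega^2}{5v^2}\Big)^+,\qquad\text{for which}\qquad\int f_v^2=\frac{6\pi}{5\sqrt5\,v}.\tag{A.10}
$$
Then $\rho^2\int f_v^2\le1$, and the quadratic bounds on $\psi$ give (A.9).

Suppose $\iota>0$. Where the objective in (6) is positive, $v<\Omega<15\pi\rho^2/8$ and $q$ is bounded away from one. The objective extends continuously to $h=1$, and at fixed $\Omega$ its $h$-derivative tends to $-\infty$ there. So it has an interior maximizer $(q,h,\beta)$. Put
$$
H(\omega)=(h-\beta\omega^2)^+,\qquad f=\frac H{\rho q(1-H)}.
$$
Stationarity in $h$ and $\beta$ gives the first two identities in (A.9). Stationarity in $q$ gives $q/(1-q)=\rho(h-\beta v^2)=\rho\int Hf$.

The derivative of the function of $p$ in (A.9) is
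$$
p\Big\{\int\frac{\rho^2f^2}{1+\rho pf}-\frac1{1-p}\Big\}.
$$
The factor in braces is decreasing and vanishes at $p=q$, so $q$ is the maximizer. By (1), $\psi(\rho qf)=\rho qHf-\psi(-H)$, so the maximum equals $2\iota$.

*Upper bound by milling paths.* Let $f_i$ satisfy (A.9) for $\rho_i$. Replace it by $f_i(\omega/\alpha)/\alpha$ with $\alpha<1$ close to one. This makes the second moment smaller than $v^2$ and changes the maximum in (A.9) arbitrarily little. In (2), take $\omega_j=2\pi j/L$ and $p_{ij}\propto f_i(\omega_j)$. For large $L$ the path lies in $\mathcal U_v$, and $Lp_{ij}/2=(1+o(1))f_i(\omega_j)$.

Regard one period, $t\le n=Lk$, as a template in its own span. The family $(\Theta_t)$ is permuted by the rotation that advances time by one step. It is also fixed by changing the sign of all basis vectors attached to a given $i$. By uniqueness, $M_\eta$ commutes with these maps. So the maximizer in Lemma A.1(iii) is diagonal and constant in $t$.

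Letting $\eta\downarrow0$ shows that (5) may be restricted to such weights. For large $k$, this gives
$$
\frac{\mathcal I_n(V)}n=\frac12\sum_{i=1}^d\max_{0\le p<1}\Big\{\frac2L\sum_{j\ge1}\psi(\rho_ipLp_{ij}/2)-\psi(-p)\Big\}.
$$
The Riemann sums converge uniformly in $p$. Letting $L\to\infty$ and then $\alpha\uparrow1$ gives $\iota^*$. ∎

### A.6 Proof of Theorem 4.6

For $k\ge3d$, any two $k\times d$ frames can be joined at speed at most $v$ in $n_0=2\lceil\pi k/(2v)\rceil$ steps. To do so, choose a third frame orthogonal to both and make two quarter turns. We call this a *connection*.

**Lemma A.5.** *For every $v>0$ and large $k$, there is a prior on $\mathcal U_v$ with $\mathrm{KL}_n\le c(1+n/k)$ for all $n\le c'k$. If $v>v_c$, the bound holds for all $n$. The constants $c,c'>0$ depend only on $\Lambda$ and $v$.*

*Proof.* Choose $0<v'<v$, with $v'>v_c$ if $v>v_c$. Let $\phi(s)=\int f_{v'}(\omega)\cos(\omega s)\,d\omega/(2\pi)$, with $f_{v'}$ from (A.10). Then
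$$
|\phi(s)|\le c(1+|s|)^{-2},\qquad2\{1-\phi(1/k)\}\le v'^2/k^2,\qquad\rho_1^2\int\phi(s)^2ds=v_c/v'.
$$
Put $\Sigma_{st}=\phi((s-t)/k)$. Let $(\xi_t)_{t\le k^2}$ be $k\times d$ matrices whose entries are independent centered Gaussian processes with covariance $\Sigma/k$. Call an event *overwhelming* if its complement has probability $O(k^{-p})$ for every $p$.

*The prior.* By Bernstein's inequality, it is overwhelming that the following hold at all times:

- $\|\xi_s^\top\xi_t-\Sigma_{st}I\|\le k^{-1/3}$;
- each column of $\xi_{t+1}-\xi_t$ has norm at most $(v'+o(1))/k$;
- $\|\xi_{t+1}^\top\xi_{t+1}-\xi_t^\top\xi_t\|=o(1/k)$.

For the third item, the matrix is the symmetric part of $(\xi_{t+1}+\xi_t)^\top(\xi_{t+1}-\xi_t)$, whose two factors are independent.

On this event, $U_t=\xi_t(\xi_t^\top\xi_t)^{-1/2}$ has speed at most $v$. Off the event, let $U_t$ be a fixed frame. Then $\mathbb E\|U_t-\xi_t\|_F^2\le c/k$. Concatenate independent segments of length $k^2$. In every segment after the first, overwrite the first $n_0$ frames by a connection. This defines a prior on $\mathcal U_v$ with
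$$
\mathbb E\sum_{t\le n}\|U_t-\xi_t\|_F^2\le cn/k.\tag{A.11}
$$

*A good event.* Consider the first $m\le k^2$ times of one segment. Let $\mathsf S$ have columns $\xi_t\Lambda^{1/2}g_t$, and put $G=k^{-1}\Sigma\circ(\mathsf S^\top\mathsf S)\succeq0$, where $\circ$ is the entrywise product. We claim that, for some $\delta>0$, the event
$$
\mathcal A=\{\rho_1\|G\|\le1-\delta,\ \operatorname{tr}G\le c(1+m/k)\}
$$
is overwhelming if $m\le c'k$ or $v>v_c$. The trace bound follows from $\operatorname{tr}G=\|\mathsf S\|_F^2/k$. The same identity gives the norm bound when $m\le c'k$ and $c'$ is small.

For general $m$, let $P=k^{-1}\Sigma\circ\Sigma\succeq0$, $\mathsf D_i=\operatorname{diag}(g_{ti})_{t\le m}$ and $G_0=\sum_i\rho_i\mathsf D_iP\mathsf D_i$. It is overwhelming that all $|g_{ti}|\le\log k$. Bounding row sums then gives $\|G-G_0\|\le ck^{-1/3}\log^2k$.

The $(s,t)$ entry of $P(\mathsf D_i\mathsf D_j-\delta_{ij}I)P$ is a weighted sum of independent centered subexponential variables. The weights have Euclidean norm at most $ck^{-3/2}(1+|s-t|/k)^{-4}$. By Bernstein's inequality, it is overwhelming that every entry is at most $\log^2k$ times this bound in absolute value. The matrix then has norm at most $ck^{-1/2}\log^2k$. Consequently,
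$$
G_0^2=\sum_i\rho_i^2\mathsf D_iP^2\mathsf D_i+o(1)\preceq\rho_1\|P\|G_0+o(1)I.
$$
Row sums give $\|P\|\le\int\phi^2+o(1)$. Hence $\rho_1\|G\|\le v_c/v'+o(1)$, which proves the claim.

*The second moment.* Let $\mathbb Q$ be the law of $\mathsf S\mathbf 1_{\mathcal A}$ plus standard Gaussian noise, and let primes denote an independent copy. Integrating first over $\xi'$ and then over $g'$ gives
$$
\begin{aligned}
\mathbb E_\infty\Big(\frac{d\mathbb Q}{d\mathbb P_\infty}\Big)^2&=\mathbb E\,e^{\langle\mathsf S\mathbf 1_{\mathcal A},\,\mathsf S'\mathbf 1_{\mathcal A'}\rangle}\le1+\mathbb E\big[\mathbf 1_{\mathcal A}e^{\langle\mathsf S,\mathsf S'\rangle}\big]\\
&=1+\mathbb E\Big[\mathbf 1_{\mathcal A}\prod_i\det(I-\rho_iG)^{-1/2}\Big]\le e^{c(1+m/k)}.
\end{aligned}
$$
For horizon $n$, let $\mathbb Q$ be the product of these laws over the segments. The Donsker–Varadhan inequality gives
$$
\mathrm{KL}_n\le2\,\mathrm{KL}(\mathbb P_\pi\|\mathbb Q)+\log\mathbb E_\infty(d\mathbb Q/d\mathbb P_\infty)^2.
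$$
The last term is at most $c(1+n/k)$. By convexity, $\mathrm{KL}(\mathbb P_\pi\|\mathbb Q)$ is at most half the expected squared distance between the two coupled signal matrices. This is at most $c(1+n/k)$, by (A.11) and because $\mathcal A$ is overwhelming. ∎

*Upper bound for $v<v_c$.* Let $\varepsilon>0$ be small. Choose $L$ by Lemma 4.5 and then $B$ by Lemma 4.1. Cut the post-change data into blocks of length $w$. The class $\mathcal U_v$ is invariant under time shifts. So, for large $k$, each block has
$$
Z-\log(2w)\ge w(\iota^*-\varepsilon)
$$
with probability at least $1-\varepsilon$. In all cases $Z-\log(2w)\ge-\log(4w)$.

These increments are independent of each other and of $\mathcal F_\tau$, and $S_{\tau+jw}$ is at least the sum of the first $j$ of them. Compare with an i.i.d. two-valued random walk and apply Wald's identity. The worst-case EDD is then at most
$$
\frac{\log(2\gamma)+w\iota^*}{\iota^*-c\varepsilon}.\tag{A.12}
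$$
This gives the order $k+\log\gamma$ and the upper bound in (7).

*Upper bound for $v>v_c$.* Run the classical CUSUM for a change to $N(0,(1-\alpha)^{-1}I)$, with $\alpha=\operatorname{tr}\Lambda/(2k)$ and threshold $\log\gamma$. Its ARL is at least $\gamma$ (Lorden 1971). Its increments are $\frac\alpha2\|x_t\|^2+\frac k2\log(1-\alpha)$. After the change they are i.i.d., with mean at least $(\operatorname{tr}\Lambda)^2/(8k)$ and variance $O(1/k)$.

By Chebyshev's inequality, for large $c$ each run of $\lceil ck\log\gamma\rceil$ increments sums to more than $\log\gamma$ with probability at least $1/2$. The EDD is therefore $O(k\log\gamma)$.

*Lower bounds on the order.* We use the second bound in (A.8) with a small constant $c$. A single fixed path has $\mathrm{KL}_n=O(n)$, so $p_\pi\le1/2$ for $n=\lfloor c\log\gamma\rfloor$. The prior of Lemma A.5 gives $p_\pi\le1/2$ for $n=\lfloor c'k\rfloor$. If $v>v_c$, it also gives $p_\pi\le1/2$ for $n=\lfloor ck\log\gamma\rfloor$. Here we used that $\gamma\ge k^2$ implies $\log(\gamma/n)\ge\frac13\log\gamma$ for large $k$.

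*Lower bound in (7).* Fix $\varepsilon>0$ and a large $L$. By Lemma 4.5, some $V\in\mathcal U_v$ has $\mathcal I_{Lk}(V)\le Lk(\iota^*+\varepsilon)$. Let the prior alternate independently Haar-rotated copies of $V_1,\dots,V_{Lk}$ with connections. Take
$$
m=\Big\lfloor\frac{\log\gamma}{Lk(\iota^*+5\varepsilon)}\Big\rfloor\to\infty,\qquad n=m(Lk+n_0).
$$
Let $X_j'$ be the data observed during the $j$th connection. By (A.1), the log likelihood ratio of any connection is at most $c\|X_j'\|^2$, with $c$ independent of $L$. After this bound is applied, the average over rotations factorizes:
$$
\log\mathrm{LR}_n\le\sum_{j=1}^m\{\log\mathrm{LR}^{(j)}+c\|X_j'\|^2\},
$$
where $\mathrm{LR}^{(j)}$ is the ratio of Lemma 4.2 for the $j$th copy.

Given the path, the summands are independent and have variance $O(k^2)$. For $L$ and then $k$ large, their means are at most $Lk(\iota^*+3\varepsilon)$. Hence $\log\mathrm{LR}_n\le mLk(\iota^*+4\varepsilon)$ w.h.p. The first bound in (A.8) gives $p_\pi\to0$. Thus $\mathrm{EDD}^*\ge(1-o(1))\log\gamma/(\iota^*+5\varepsilon)$, and $\varepsilon$ is arbitrary. ∎

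### A.7 Proof of Theorem 5.1

Take the one-column template
$$
C_t=L^{-1/2}\big(\sqrt{s_0},\ \sqrt{2s_j}\cos(\omega_jt/k),\ \sqrt{2s_j}\sin(\omega_jt/k)\big)_{j\ge1,\ s_j>0}.
$$
Then $\|C_t\|^2=\bar s$, and $k^{-1}\sum_{t\le w}\Theta_t$ is diagonal with entries $s_j$. Hence $\mathcal X(I\otimes D_\eta)^{-1}\mathcal X^\top=\hat G/(1+\bar s)$. A window is therefore flagged exactly when $\mathcal H_\eta$ has a negative eigenvalue. Lemma A.2 with $\Theta'_t=0$, $M=0$ and $\varepsilon=\eta$ gives the pre-change bound.

*The template is subcritical.* The map $M\mapsto k^{-1}\sum_t\Theta_tM\Theta_t$ has the same norm as the nonnegative circulant matrix $((C_s^\top C_t)^2/k)_{s,t}$. This norm is the row sum $\kappa=L^{-1}\sum_js_j^2$. As $L\to\infty$, $\kappa$ tends to $8\sqrt5\,va^2/(15\pi)$, which is less than one by (8). Lemma A.1(i) and (A.3) then give, for large $L$,
$$
\|M_\eta\|_F\le\eta\sqrt r/(1-\kappa).\tag{A.13}
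$$

*Every path correlates with the template.* Let $u_t$ be the first direction of a path in $\mathcal U_v$, and put $p_t=\sin(\pi t/w)u_t$. With cyclic indexing,
$$
k^2\sum_t\|p_{t+1}-p_t\|^2\le(v+\sqrt2\pi/L)^2\sum_t\|p_t\|^2.
$$
The circulant matrix $(C_s^\top C_t/k)_{s,t}$ has eigenvalues $s_j$. It therefore dominates $a\{I-k^2\Delta/(5v^2)\}-o(1)I$, where $\Delta$ is now the Laplacian of the cycle. It follows that
$$
\frac1k\sum_{s,t}(C_s^\top C_t)(p_s^\top p_t)\ge\Big[a\Big\{1-\frac{(v+\sqrt2\pi/L)^2}{5v^2}\Big\}-o(1)\Big]\sum_t\|p_t\|^2.
$$
By (8), $4a\rho_1/5>1$. So we can fix $L$ and $\delta>0$ such that the Gram matrix of the matrices $\sqrt{\rho_1/k}\,u_tC_t^\top$ has norm at least $1+2\delta$, for every path and all large $k$.

*A negative eigenvalue.* Approximate the path by $EC'_t$ as in (A.2), put $\Theta'_t=C_t'C_t'^\top$, and mark the corresponding coupled data by a tilde. For large $B$, the preceding bound provides a deterministic $Y$ with $\|Y\|_F=1$ and
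$$
\frac1k\sum_tC_t^\top Y^\top\Theta_t'YC_t\ge1+\delta.
$$
At parameter $2\eta$, the operator of Lemma A.3 satisfies
$$
\langle Y,\mathcal LY\rangle\le\frac1{1-\|M_{2\eta}\|}-\frac{1+\delta}{1+\bar s\|M_{2\eta}\|}.
$$
By (A.13), this is at most $-\delta/2$ for a small $\eta$ that does not depend on $B$. So w.h.p. $\tilde{\mathcal H}_{2\eta}$ has a negative eigenvalue, that is, $\lambda_{\min}(\tilde{\mathcal H}_\eta)<-\eta$. Also $\|\mathcal H_\eta-\tilde{\mathcal H}_\eta\|\le c/B$ w.h.p. Taking $B$ large shows that the window is flagged w.h.p.

Finally, the stated score has $\mathbb E_\infty e^Z\le1$, so the ARL bound of Section 3.2 applies. The random walk comparison that led to (A.12) gives the delay $O(k+\log\gamma)$. ∎
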